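# Damped Orthogonal Updates: Optimal Dependence on Rank and Conditioning in Adaptive Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal updates were recently brought to stochastic nonconvex-strongly-concave minimax optimization, with parameter-free guarantees in the nuclear norm. Those guarantees assume bounded gradients and growing batches, and they cost $\mathcal O(\epsilon^{-5})$ stochastic gradients, or $\mathcal O(\epsilon^{-4})$ with variance reduction. We determine the complexity of the same problem without the gradient bound. Let $r$ be the smaller side of the primal matrix, $\lambda=L/\mu$ the condition number, $\Delta$ the initial gap and $\sigma$ the noise level. At high accuracy,
$$\Theta\big((r+\lambda)\sqrt\lambda\,L\Delta\sigma\,\epsilon^{-3}\big)$$
stochastic gradients are necessary and sufficient. The upper bound is built on **PolarGDA**, a single-loop method with damped orthogonal primal steps and one sample per iteration. A self-tuning version attains the bound without knowing any problem constant. The lower bound holds for all randomized algorithms.

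## 1 Introduction

Adversarial and distributionally robust training lead to minimax problems whose variables are matrices. For matrix minimization, Muon [2] replaces the momentum by its polar factor. The natural analysis of this step measures displacements in the operator norm and gradients in the nuclear norm.

Zhai, Wang, Yan, Ding and Zhang [1] studied nonconvex-strongly-concave (NC–SC) problems in this geometry. Their methods AdaSGDA and AdaSGDA-VR use no problem constants and converge at rates $T^{-1/4}$ and $T^{-1/3}$ in the iteration count. Each iteration, however, takes a batch of size $T^{1/4}$ or $T^{1/3}$. In terms of the number $N$ of stochastic gradients, the rates are $N^{-1/5}$ and $N^{-1/4}$. Both carry a factor of order $r\lambda+\sqrt r\lambda^2$.

Euclidean theory does not settle the matter. There the optimal dependence is $\lambda^{3/2}\epsilon^{-3}$ [4, 6], but passing to the nuclear norm multiplies the upper bound by $r^{3/2}$. This leaves the following question.

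> **How do rank and conditioning jointly determine the cost of matrix minimax optimization, and can orthogonal updates attain that cost without tuning?**

### 1.1 Main Contribution

Put
$$\Lambda:=(r+\lambda)\sqrt\lambda\,L\Delta\sigma .$$
We keep the smoothness, concavity and variance assumptions of [1] and drop its gradient bound.

- **A faster single loop.** With no tuning and one sample per iteration, PolarGDA drives the averaged stationarity measure of [1] to zero at rate $(r/N)^{1/3}$ (Theorem 4.4).
- **Optimal dependence on every constant.** A second pass of the same loop gives the rate $(\Lambda/N)^{1/3}$ when two scalars are tuned (Theorem 4.5). A self-tuning version loses only an absolute factor, with probability tending to one (Theorem 4.6).
- **A matching lower bound.** Every randomized algorithm needs $\Omega(\Lambda\epsilon^{-3})$ oracle calls (Theorem 4.7). The mixed term $r\sqrt\lambda$ comes from an instance in which the dual variable controls noise that hides the rows of the primal matrix.

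### 1.2 Comparisons with Prior Approaches

**Table 1.** Leading number of oracle calls for nuclear-norm accuracy $\epsilon$. Only $r,\lambda,\epsilon$ are shown.

| Result | Parameter-free | No gradient bound | Oracle calls |
|---|---|---|---|
| AdaSGDA [1] | yes | no | $(r\lambda+\sqrt r\lambda^2)^5\epsilon^{-5}$ |
| AdaSGDA-VR [1] | yes | no | $(r\lambda+\sqrt r\lambda^2)^4\epsilon^{-4}$ |
| SREDA [3]† | no | yes | $r^{3/2}\lambda^3\epsilon^{-3}$ |
| VR-SPDE [4]† (Moreau envelope) | no | yes | $r^{3/2}\lambda^{3/2}\epsilon^{-3}$ |
| AdaVRSGDA [5]† | yes | yes | $\widetilde{\mathcal O}(r^{3/2}\epsilon^{-3})$, $\lambda$ fixed |
| **PolarGDA** | yes | yes | $r\epsilon^{-3}$, $\lambda$ fixed |
| **PolarGDA-R** | no | yes | $(r+\lambda)\sqrt\lambda\,\epsilon^{-3}$ |
| **PolarGDA-A** (in probability) | yes | yes | $(r+\lambda)\sqrt\lambda\,\epsilon^{-3}$ |
| Lower bound [6], zero-respecting methods | | | $\lambda^{3/2}\epsilon^{-3}$ |
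| **Lower bound, all methods** | | | $(r+\lambda)\sqrt\lambda\,\epsilon^{-3}$ |

† A Euclidean result, applied with Frobenius accuracy $\epsilon/\sqrt r$.

The gain over the best tuned bound in the table is of order $\sqrt r\min\{r,\lambda\}$. For example, when $\lambda\asymp r$, the factor $r^3$ becomes $r^{3/2}$.

## 2 Preliminaries

### 2.1 Problem Model

We study
$$\min_{X\in\mathbb R^{r\times n_x}}\ \max_{Y\in\mathbb R^{r_y\times n_y}}\ f(X,Y)=\mathbb E_\xi F(X,Y;\xi).$$
After transposing, we may assume $r\le n_x$ and $r_y\le n_y$.

**Notations.** Write $Z=(X,Y)$ and $\|Z\|_F^2=\|X\|_F^2+\|Y\|_F^2$. The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. Let $Y^*(X)$ be the inner maximizer, $\Phi(X)=f(X,Y^*(X))$ and $\Phi_*=\inf\Phi$. The initial point satisfies
$$\Phi(X_{\rm in})-\Phi_*\le\Delta,\qquad \Phi(X_{\rm in})-f(X_{\rm in},Y_{\rm in})\le\Delta^Y .$$

**Oracle.** In each round the algorithm names finitely many points. A fresh sample $\xi$ is then drawn, and $F(\cdot\,;\xi)$ and $\nabla F(\cdot\,;\xi)$ are returned at those points. Each point counts as one call. Our algorithms use only the gradients.

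### 2.2 Orthogonal Updates

For $M\in\mathbb R^{r\times n_x}$ and $\tau>0$, define
$$O_\tau(M)=(MM^\top+\tau^2I)^{-1/2}M,\qquad \psi_\tau(M)=\operatorname{Tr}(MM^\top+\tau^2I)^{1/2}-r\tau .$$
As $\tau\to0$, these tend to the polar factor and the nuclear norm of $M$. Smoothed polar maps of this kind have been studied for minimization in [9, 10].

## 3 Algorithm Development

### 3.1 Algorithm Development of PolarGDA

PolarGDA combines the STORM estimator [11] with a damped orthogonal step in $X$. The step in $Y$ is plain ascent, because strong concavity is measured in the Frobenius norm.

> **Algorithm 1: PolarGDA.** Input: $(X,Y)$, $\eta$, $\beta$, $T$.
>
> 1. Set $\gamma=T^{-1/6}$ and $\tau=\eta/\gamma$.
> 2. Repeat $T$ times, with fresh samples: $Y\leftarrow Y+T^{-5/6}\nabla_YF(X,Y;\xi)$.
> 3. Set $Z_0=(X,Y)$. Let $M_0$ be the mean of $T$ fresh stochastic gradients at $Z_0$.
> 4. For $t=0,\dots,T-1$, set
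> $$X_{t+1}=X_t-\eta\,O_\tau(M_t^X),\qquad Y_{t+1}=Y_t+\gamma M_t^Y,$$
> draw one sample $\xi_t$, and set
> $$M_{t+1}=\nabla F(Z_{t+1};\xi_t)+(1-\beta)\big(M_t-\nabla F(Z_t;\xi_t)\big).$$

The method makes $4T$ calls. Its standard schedule, for arbitrary $a,b>0$, is
$$\eta=aT^{-2/3},\qquad \beta=\min\{1,b^2T^{-2/3}\}.\tag{1}$$

### 3.2 Algorithm Development of PolarGDA-R

A dual gradient of size $B$ can shift $\nabla_Xf$ away from $\nabla\Phi$ by $\lambda B$. Moving to a nearby point reduces the loss to $\sqrt\lambda B$. In Euclidean space, [13] finds such a point by solving a proximal problem. We find it with a second, slower pass.

> **Algorithm 2: PolarGDA-R.** Input: $(X,Y)$, $a$, $b$, $T$.
>
> 1. Run Algorithm 1 with (1). Record its endpoint $X_T$ and the progress estimate $\widehat\Pi=-\sum_{t<T}\langle\nabla F(Z_t;\xi_t),Z_{t+1}-Z_t\rangle$.
> 2. Draw $\bar Z$ uniformly from $Z_0,\dots,Z_{T-1}$.
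> 3. Run Algorithm 1 from $\bar Z$ with $\eta=T^{-7/6}$ and $\beta=0$.
> 4. Return the iterate $\widehat X=X_t$, $t<T$, of the second run with the smallest $\|M_t^X\|_*$. Call this smallest value its *certificate*.

The method makes $8T$ calls.

### 3.3 Algorithm Development of PolarGDA-A

Grid search with validation is a known way to remove tuning [17, 18], but splitting the budget among candidates costs logarithmic factors. We instead keep a candidate only while it makes measurable progress.

> **Algorithm 3: PolarGDA-A.** Input: a budget $N$.
>
> 1. Set $m=\lceil\ln N\rceil$, $T=\lfloor N/(8m)\rfloor$ and $X=X_{\rm in}$. Let $\mathcal G$ be the set of powers of two in $[m^{-2},1]$.
> 2. For each $(\theta,a,b)\in\mathcal G^3$, in order of nonincreasing $\theta$, open a *trial* with credit $\lceil\log_2m\rceil$. While the credit is positive, run one *epoch*:
>    - Call Algorithm 2 from $(X,Y_{\rm in})$ with $a,b,T$.
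>    - If $\widehat\Pi\ge\theta$ (a *win*), replace $X$ by the recorded endpoint and add one credit. Otherwise (a *loss*), subtract one credit.
> 3. Stop after $m$ epochs in total, or when all trials have ended. Return the $\widehat X$ with the smallest certificate.

## 4 Theoretical Analysis

### 4.1 Technical challenges

- **Speed of the dual iterate.** The estimator's error grows with the speed of $Y_t$. Lipschitz continuity of $Y^*$ suggests speed $\lambda\eta$. We show that the root-mean-square speed is at most $2\sqrt\lambda\,\eta$. The proof tracks the energy $\eta\psi_\tau(M^X)+\frac\gamma2\|M^Y\|_F^2$, in whose increments the primal–dual coupling cancels.
- **Separating rank from conditioning.** The primal step has Frobenius length at most $\sqrt r\,\eta$, so the joint speed is of order $\sqrt{r+\lambda}\,\eta$. Measuring descent in $f$, rather than $\Phi$, preserves this sum.
- **Forcing the mixed term.** A hard instance must hide $r$ rows at each stage. Its noise must also vary $\sqrt\lambda$ times more slowly in $X$ than the stages do.

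### 4.2 Assumptions

**Assumption 4.1 (Joint smoothness).** For $W\in\{X,Y\}$ and all $Z,Z'$,
$$\mathbb E\|\nabla_WF(Z;\xi)-\nabla_WF(Z';\xi)\|_*^2\le L^2\big(\|X-X'\|_{\rm op}^2+\|Y-Y'\|_{\rm op}^2\big).$$

**Assumption 4.2 (Strong concavity).** For every $X$, the function $f(X,\cdot)$ is $\mu$-strongly concave in the Frobenius norm.

**Assumption 4.3 (Stochastic gradients).** For some $\sigma>0$, all $Z$ and $W\in\{X,Y\}$,
$$\mathbb E\nabla F(Z;\xi)=\nabla f(Z),\qquad \mathbb E\|\nabla_WF(Z;\xi)-\nabla_Wf(Z)\|_F^2\le\sigma^2 .$$

Our $\sigma$ is called $\kappa$ in [1]. Testing the first two assumptions on a dual direction with orthonormal rows shows that $\lambda=L/\mu\ge r_y\ge1$.

### 4.3 Theoretical Results

Set
$$\Xi=b\sigma+\sqrt\lambda\,La/b .$$
Below, $P$ denotes a polynomial with absolute coefficients in $r,L,\mu^{-1},\sigma,\Delta,\Delta^Y,a^{\pm1},b^{\pm1}$. It does not depend on $T,n_x,n_y$.

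**Theorem 4.4.** Under Assumptions 4.1–4.3, for all $a,b>0$ and $T\ge1$, Algorithm 1 with schedule (1), started at $(X_{\rm in},Y_{\rm in})$, satisfies
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(X_t)\|_*\le\frac{\Delta/a+30(\sqrt r+\lambda)\,\Xi}{T^{1/3}}+\frac P{T^{1/2}} .$$
The choice $a=r^{-1/3}$, $b=r^{-1/6}$ uses only the shape of $X$, and its leading term is
$$\Big[\Delta+30\big(1+\lambda/\sqrt r\big)\big(\sigma+\sqrt\lambda L\big)\Big](r/T)^{1/3}.$$

**Theorem 4.5.** Under the same conditions, Algorithm 2 satisfies
$$\mathbb E\|\nabla\Phi(\widehat X)\|_*\le\frac{\Delta/a+24\sqrt{r+\lambda}\;\Xi}{T^{1/3}}+\frac P{T^{5/12}} .$$
For $a_*=\Delta\Lambda^{-1/3}$ and $b_*=\Lambda^{1/3}/(\sigma\sqrt{r+\lambda})$, the leading term is $49(\Lambda/T)^{1/3}$.

**Theorem 4.6.** Under Assumptions 4.1–4.3, Algorithm 3 makes at most $N$ calls and
$$\mathbb P\Big(\|\nabla\Phi(\widehat X)\|_*\le1000\,(\Lambda/N)^{1/3}\Big)\to1\qquad(N\to\infty).$$
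The convergence is uniform over all instances with given $r,L,\mu,\sigma,\Delta,\Delta^Y$.

**Theorem 4.7.** There are absolute constants $c_0,C_0>0$ with the following property. Suppose
$$\lambda\ge C_0r_y,\qquad \epsilon\le c_0\min\Big\{\frac\sigma\lambda,\frac{\sqrt\lambda L\Delta}\sigma\Big\},\qquad n_x,n_y\ge C_0\frac{\sqrt\lambda L\Delta}{\sigma\epsilon}\ln\frac\Lambda{\epsilon^3}.$$
For every randomized algorithm making at most $c_0\Lambda\epsilon^{-3}$ calls, there is an instance satisfying Assumptions 4.1–4.3, with initial point $0$ and $\Delta^Y=\Delta$, on which
$$\mathbb P\big(\|\nabla\Phi(\widehat X)\|_*\ge4\epsilon\big)\ge\tfrac12 .$$

**Remark 4.8.** The condition $\lambda\ge C_0r_y$ is within a constant factor of what the assumptions already force. Fix such problem constants and leave $n_x,n_y$ unrestricted. Theorems 4.5 and 4.7 then show that the complexity of reaching $\mathbb E\|\nabla\Phi(\widehat X)\|_*\le\epsilon$ is $\Theta(\Lambda\epsilon^{-3})$ for all sufficiently small $\epsilon$, with absolute implied constants.

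## 5 Conclusions and Limitations

We determined the high-accuracy sample complexity of the matrix minimax problem of [1], and attained it with damped orthogonal updates and no knowledge of the problem constants.

The lower-order terms are not optimized, so the complexity at moderate accuracy remains open. Theorem 4.6 is asymptotic, and its threshold on $N$ can be very large. The schedules depend on the horizon, the damped polar factor is computed exactly, and only the primal step is orthogonalized. We report no experiments.

## A Related Works

**Minimax Optimization.** SREDA [3] obtains the $\epsilon^{-3}$ rate with recursive gradient estimates. The dependence $\lambda^{3/2}$ is attained in [4] and shown necessary for zero-respecting methods in [6]. Squared velocity is a classical Lyapunov function for convex–concave gradient dynamics; see [14]. Our energy adapts it to nonconvex objectives, orthogonal steps and stochastic estimates.

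**Orthogonal Update Techniques.** Tight dimension dependence for Muon in minimization, without mean-square smoothness, is proved in [7, 8]. Muon descent ascent also appears in federated optimization [22]. We know of no earlier tight bound in both rank and condition number for minimax problems.

**Adaptive Methods.** NeAda [19], TiAda [20] and Ada-Minimax [21] are parameter-free, with complexity close to $\epsilon^{-4}$. AdaVRSGDA [5] reaches $\widetilde{\mathcal O}(\epsilon^{-3})$ in Euclidean space without bounded gradients, under the weaker PL condition.

**Lower-Bound Techniques.** Appendix F uses the chain principle of [15] and the smooth random gate of [16]. Hiding a chain in random signs, and the layout of those signs in a matrix, follow [7], which credits the sign encoding to Jin. Chains routed through the dual variable appear in [23]. Our Instance II is the quadratic lifting of [6] applied to our chain. The new ingredient is the dual-gated primal noise of Instance I.

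## B Supporting Lemmas

**Lemma B.1.** Let $Z'=Z+(U,V)$. Under Assumptions 4.1–4.3, the following hold.

(a) $\|Y-Y^*(X)\|_F\le\|\nabla_Yf(Z)\|_F/\mu$, and
$$\tfrac\mu2\|Y-Y^*(X)\|_F^2\le\Phi(X)-f(Z)\le\|\nabla_Yf(Z)\|_F^2/(2\mu).$$

(b) $Y^*$ is $\lambda$-Lipschitz from $\|\cdot\|_{\rm op}$ to $\|\cdot\|_F$. The gradient $\nabla\Phi(X)=\nabla_Xf(X,Y^*(X))$ is $2\lambda L$-Lipschitz from $\|\cdot\|_{\rm op}$ to $\|\cdot\|_*$. Moreover,
$$\|\nabla\Phi(X)-\nabla_Xf(Z)\|_*\le L\|Y-Y^*(X)\|_F,\qquad \|\nabla\Phi(X)\|_*^2\le4\lambda L(\Phi(X)-\Phi_*).$$

(c) $|f(Z')-f(Z)-\langle\nabla f(Z),Z'-Z\rangle|\le L(\|U\|_{\rm op}^2+\|V\|_F^2)$. If $V=0$, this holds with $L/2$ in place of $L$.

(d) For $0<\gamma\le\mu/L^2$,
$$\|Y+\gamma\nabla_Yf(Z)-Y^*(X)\|_F^2\le(1-\gamma\mu)\|Y-Y^*(X)\|_F^2 .$$

(e) $\langle(-U,V),\nabla f(Z')-\nabla f(Z)\rangle\le L\|U\|_{\rm op}^2-\mu\|V\|_F^2$.

*Proof.* By Jensen's inequality, $f$ satisfies the bound of Assumption 4.1 without the expectation. Part (a) is standard for strongly concave functions.

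Applying (a) at $(X',Y^*(X))$ gives the Lipschitz bound on $Y^*$. Danskin's theorem and smoothness then give the formula for $\nabla\Phi$, its Lipschitz constant, and the first inequality in (b). For the second, take a step of length $\|\nabla\Phi(X)\|_*/(2\lambda L)$ against the polar factor of $\nabla\Phi(X)$.

Part (c) follows by integrating along the segment. For (d), expanding the square gives the factor $1-2\gamma\mu+\gamma^2L^2$.

For (e), we follow the monotonicity argument of [24] and add the four inequalities
$$\begin{aligned}
f(X',Y)-f(Z)&\ge\langle\nabla_Xf(Z),U\rangle-\tfrac L2\|U\|_{\rm op}^2,\\
f(X,Y')-f(Z')&\ge-\langle\nabla_Xf(Z'),U\rangle-\tfrac L2\|U\|_{\rm op}^2,\\
f(Z)-f(X,Y')&\ge-\langle\nabla_Yf(Z),V\rangle+\tfrac\mu2\|V\|_F^2,\\
f(Z')-f(X',Y)&\ge\langle\nabla_Yf(Z'),V\rangle+\tfrac\mu2\|V\|_F^2 .
\end{aligned}$$
The left sides sum to zero. ∎

**Lemma B.2.** For all $M,D\in\mathbb R^{r\times n_x}$,
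$$\|O_\tau(M)\|_{\rm op}\le1,\qquad0\le\psi_\tau(M)\le\|M\|_*,\qquad\langle M,O_\tau(M)\rangle\ge\|M\|_*-r\tau,$$
$$\psi_\tau(M+D)\le\psi_\tau(M)+\langle O_\tau(M),D\rangle+\|D\|_F^2/(2\tau).$$

*Proof.* The first line follows one singular value at a time, using $s^2/\sqrt{s^2+\tau^2}\ge s-\tau$. For the second, put $A=MM^\top+\tau^2I$. Concavity of $A\mapsto\operatorname{Tr}A^{1/2}$ gives
$$\psi_\tau(M+D)-\psi_\tau(M)\le\tfrac12\operatorname{Tr}\big[A^{-1/2}(MD^\top+DM^\top+DD^\top)\big].$$
Now use $A^{-1/2}\preceq\tau^{-1}I$. ∎

## C Proof of Theorem 4.4

In Appendices C and D, $A\lesssim B$ means $A\le PB$ for a polynomial $P$ as in Section 4.3.

It suffices to prove Theorems 4.4 and 4.5 for $T\ge T_0$, where $T_0\lesssim1$. Indeed, all primal iterates stay within operator distance $aT^{1/3}+1$ of $X_{\rm in}$. For $T<T_0$, Lemma B.1(b) therefore gives $\|\nabla\Phi(X_t)\|_*\lesssim1\lesssim T^{-1/2}$. We enlarge $T_0$ finitely many times below.

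We consider runs of Algorithm 1 with either schedule (1) or $(\eta,\beta)=(T^{-7/6},0)$. For $T\ge T_0$, both satisfy
$$\beta\in\{0\}\cup[1/T,1],\qquad\omega:=10\gamma+\sqrt{6r\beta}/L\le\mu/(2L^2),\tag{2}$$
and $\beta=b^2T^{-2/3}$ in (1). Define
$$U_t=X_{t+1}-X_t,\quad V_t=Y_{t+1}-Y_t,\quad E_t=M_t-\nabla f(Z_t),\quad D_t=\|Y_t-Y^*(X_t)\|_F,$$
$$e^2=\frac1T\sum_{t<T}\mathbb E\|E_t\|_F^2,\qquad v^2=\frac1T\sum_{t<T}\mathbb E\|V_t\|_F^2,\qquad Q=\beta^2\sigma^2+L^2(\eta^2+v^2).$$
Note that $\|U_t\|_{\rm op}\le\eta$ and $\|U_t\|_F^2\le r\eta^2$. The energy is
$$H_t=\eta\,\psi_\tau(M_t^X)+\tfrac\gamma2\|M_t^Y\|_F^2\ \ge0 .$$

Call a possibly random input $(X,Y)$ *admissible* if $X$ is bounded, $\mathbb E\|\nabla\Phi(X)\|_*\lesssim1$ and $\mathbb E\|Y-Y^*(X)\|_F^2\lesssim T$. The initial point is admissible by Lemma B.1(a,b). For an admissible input, all second moments below are finite, by induction on $t$.

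**Lemma C.1 (Initialization).** For an admissible input,
$$\mathbb ED_0^2\lesssim T^{-5/6},\qquad\mathbb E\|E_0\|_F^2\le2\sigma^2/T,\qquad\mathbb EH_0\lesssim\eta+1/T .$$

*Proof.* By Lemma B.1(d) and unbiasedness, each warm-up step multiplies the expected squared distance to $Y^*(X)$ by at most $1-\mu T^{-5/6}$ and adds at most $\sigma^2T^{-5/3}$. Hence
$$\mathbb ED_0^2\le\exp(-\mu T^{1/6})\,\mathbb E\|Y-Y^*(X)\|_F^2+\sigma^2T^{-5/6}/\mu .$$
The first claim follows from $\exp(-z)\le11!\,z^{-11}$. The second is the variance of a sample mean. For the third, use
$$H_0\le\eta\big(\|\nabla\Phi(X_0)\|_*+LD_0+\sqrt r\|E_0\|_F\big)+\gamma\big(L^2D_0^2+\|E_0\|_F^2\big).\qquad∎$$

**Lemma C.2 (Energy Bound).** Under (2),
$$\beta e^2\le6Q,\qquad\mathbb E\|E_T\|_F^2\le2\sigma^2/T+4TQ,\tag{3}$$
$$v^2+\frac{2\,\mathbb EH_T}{\mu T}\le3\lambda\eta^2+\frac2\mu\Big(\omega\beta^2\sigma^2+\frac{\mathbb EH_0}T\Big).\tag{4}$$

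*Proof.* Let $\mathbb E_t$ denote expectation given everything before $\xi_t$ is drawn. This information determines $Z_{t+1}$. With $\nu_t(Z)=\nabla F(Z;\xi_t)-\nabla f(Z)$, we have
$$E_{t+1}=(1-\beta)E_t+\zeta_t,\qquad\zeta_t=\nu_t(Z_{t+1})-\nu_t(Z_t)+\beta\nu_t(Z_t).$$
Applying Assumptions 4.1 and 4.3 to both blocks gives
$$\mathbb E_t\zeta_t=0,\qquad\mathbb E_t\|\zeta_t\|_F^2\le4L^2(\eta^2+\|V_t\|_F^2)+4\beta^2\sigma^2 .$$
Thus $\mathbb E\|E_{t+1}\|_F^2\le(1-\beta)\mathbb E\|E_t\|_F^2+\mathbb E\|\zeta_t\|_F^2$. Summing over $t$ yields
$$\mathbb E\|E_T\|_F^2+\beta Te^2\le2\sigma^2/T+4TQ .$$
This proves (3), because either $\beta=0$ or $\sigma^2/T^2\le\beta^2\sigma^2$.

Since $\eta/\tau=\gamma$, Lemma B.2 gives
$$H_{t+1}-H_t\le\langle(-U_t,V_t),M_{t+1}-M_t\rangle+\tfrac\gamma2\|M_{t+1}-M_t\|_F^2,$$
where
$$M_{t+1}-M_t=\big[\nabla f(Z_{t+1})-\nabla f(Z_t)\big]-\beta E_t+\zeta_t .$$
Take expectations and average over $t<T$. There are four contributions.

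- In the inner product, the gradient difference contributes at most $L\eta^2-\mu v^2$, by Lemma B.1(e).
- The term $\zeta_t$ contributes zero.
- The term $-\beta E_t$ contributes at most $\beta e\sqrt{r\eta^2+v^2}\le\sqrt{6\beta Q}\cdot\sqrt{rQ}/L$.
- The average of $\mathbb E\|M_{t+1}-M_t\|_F^2$ is at most $4L^2(\eta^2+v^2)+2\beta^2e^2+4Q\le20Q$.

Therefore
$$\frac{\mathbb EH_T-\mathbb EH_0}T\le L\eta^2-\mu v^2+\omega Q .$$
By (2), $\omega Q\le\omega\beta^2\sigma^2+\frac\mu2(\eta^2+v^2)$. Rearranging and using $2\lambda+1\le3\lambda$ proves (4). ∎

Define the residual and the progress by
$$\mathcal R(Z)=\|\nabla_Xf(Z)\|_*+\sqrt\lambda\,\|\nabla_Yf(Z)\|_F,\qquad\Pi=\Phi(X_0)-\Phi(X_T).$$

**Lemma C.3 (Stationarity Bound).** For schedule (1) and an admissible input, there is a random variable $W\ge0$ with
$$\frac1T\sum_{t<T}\mathcal R(Z_t)\le\frac\Pi{aT^{1/3}}+W,\qquad\mathbb EW\le\frac{24\sqrt{r+\lambda}\;\Xi}{T^{1/3}}+\frac P{T^{1/2}} .\tag{5}$$
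Moreover,
$$\Big(\frac1T\sum_{t<T}\mathbb E\|\nabla_Yf(Z_t)\|_F^2\Big)^{1/2}\le\frac{6\,\Xi}{T^{1/3}}+\frac P{T^{1/2}},\qquad\mathbb E|\widehat\Pi-\Pi|\lesssim T^{-1/6}.\tag{6}$$

*Proof.* We have $\omega\lesssim T^{-1/6}$ and $\beta\lesssim\eta$. Lemma C.1 gives $\mathbb EH_0/T\lesssim T^{-1/3}\eta^2$. So, for $T\ge T_0$, the right side of (4) is at most $4\lambda\eta^2$. Together with (3), this gives
$$v^2\le4\lambda\eta^2,\qquad\mathbb EH_T\le2L\eta^2T,\qquad e^2\le6\beta\sigma^2+\frac{30\lambda L^2\eta^2}\beta\le\frac{36\,\Xi^2}{T^{2/3}} .\tag{7}$$
Since $\nabla_Yf(Z_t)=V_t/\gamma-E_t^Y$ and $v/\gamma\lesssim T^{-1/2}$, the first part of (6) follows.

Let $G_t=\Phi(X_t)-f(Z_t)\ge0$. From (7) and (3),
$$\mathbb E\|M_T^Y\|_F^2\le2\,\mathbb EH_T/\gamma\lesssim T^{-1/6},\qquad\mathbb E\|E_T\|_F^2\lesssim T^{-1/3}.$$
Lemma B.1(a) then gives $\mathbb EG_T\lesssim T^{-1/6}$. Similarly, Lemma C.1 gives $\mathbb EG_0\lesssim T^{-5/6}$.

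By Lemmas B.1(c) and B.2,
$$f(Z_{t+1})-f(Z_t)\le-\eta\|M_t^X\|_*+\eta R_t,$$
where
$$R_t=r\tau+\frac{\|V_t\|_F^2}{\gamma\eta}+\frac{\|E_t\|_F\|(U_t,V_t)\|_F}\eta+\frac{L(\eta^2+\|V_t\|_F^2)}\eta .$$
Sum over $t$ and use $f(Z_0)-f(Z_T)\le\Pi+G_T$. The first inequality in (5) follows with
$$W=\frac{G_T}{\eta T}+\frac1T\sum_{t<T}\Big[R_t+(\sqrt r+\sqrt\lambda)\|E_t\|_F+\frac{\sqrt\lambda\,\|V_t\|_F}\gamma\Big].$$
By Cauchy–Schwarz and (7), the terms containing $E_t$ have total expectation at most
$$\big(\sqrt{r+4\lambda}+\sqrt r+\sqrt\lambda\big)e\le4\sqrt{r+\lambda}\;e .$$
Every other term has expectation $\lesssim T^{-1/2}$. This proves (5).

Finally, Lemma B.1(c) gives
$$|\widehat\Pi-\Pi|\le G_0+G_T+L\sum_{t<T}(\eta^2+\|V_t\|_F^2)+\Big|\sum_{t<T}\langle\nu_t(Z_t),(U_t,V_t)\rangle\Big| .$$
The first sum has expectation $\lesssim T^{-1/3}$. The second is a martingale with second moment at most $2\sigma^2T(r\eta^2+v^2)\lesssim T^{-1/3}$. This proves the rest of (6). ∎

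**Completion of the proof.** Lemma B.1(a,b) gives
$$\|\nabla\Phi(X_t)\|_*\le\mathcal R(Z_t)+\lambda\|\nabla_Yf(Z_t)\|_F .$$
Average this bound and apply (5) and (6). Then use $\Pi\le\Delta$ and $24\sqrt{r+\lambda}+6\lambda\le30(\sqrt r+\lambda)$. ∎

## D Proof of Theorem 4.5

Let Algorithm 2 start from any deterministic admissible input with $\Phi(X)-\Phi_*\le\Delta$. Put
$$A=\|\nabla_Xf(\bar Z)\|_*,\qquad B=\|\nabla_Yf(\bar Z)\|_F .$$
Lemma C.3 gives $\mathbb EA\lesssim T^{-1/3}$ and $\mathbb EB^2\lesssim T^{-2/3}$. By Lemma B.1(a,b), $\bar Z$ is therefore admissible.

In the next two lemmas, all iterates belong to the second run. Thus $X_0=\bar X$, $\eta=T^{-7/6}$, $\tau=1/T$ and $\beta=0$. In this case the estimator is SARAH [12].

**Lemma D.1 (Uniform Accuracy).** The variable $\delta=\max_{t<T}\|M_t^X-\nabla\Phi(X_t)\|_*$ satisfies $\mathbb E\delta\lesssim T^{-5/12}$.

*Proof.* Lemma C.1 and (4) give $Tv^2\lesssim1/T$. Hence $\mathbb E\|E_T\|_F^2\lesssim1/T$ by (3). Since $\beta=0$, the sequence $(E_t)$ is a martingale. Doob's inequality gives $\mathbb E\max_t\|E_t\|_F^2\lesssim1/T$.

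By Lemma B.1(b,d),
$$D_{t+1}\le(1-\gamma\mu/2)D_t+\gamma\|E_t\|_F+\lambda\eta .$$
Consequently,
$$\max_tD_t\le D_0+\frac2\mu\Big(\max_t\|E_t\|_F+\lambda\tau\Big).$$
The claim now follows from Lemma C.1 and $\delta\le\sqrt r\max_t\|E_t\|_F+L\max_tD_t$. ∎

**Lemma D.2 (Refinement).** We have $\|\nabla\Phi(\widehat X)\|_*\le\mathcal R(\bar Z)+W'$, where $W'\ge0$ and $\mathbb EW'\lesssim T^{-5/12}$.

*Proof.* Let $\hat c$ be the certificate. Smoothness of $\Phi$ and Lemma B.2 give, for $1\le k\le T$,
$$\Phi(\bar X)-\Phi(X_k)\ge k\eta\,(\hat c-r\tau-\delta-\lambda L\eta).$$
On the other hand, $\Phi(X_k)\ge f(X_k,\bar Y)$ and $\|X_k-\bar X\|_{\rm op}\le k\eta$. So Lemma B.1(a,c) gives
$$\Phi(\bar X)-\Phi(X_k)\le\frac{B^2}{2\mu}+Ak\eta+\frac L2(k\eta)^2 .$$
Both bounds hold on every sample path, so we may choose
$$k=\min\big\{T,\ \lfloor B/(\eta\sqrt{L\mu})\rfloor+1\big\}.$$
For this $k$,
$$\frac{B^2}{2\mu k\eta}\le\frac{\sqrt\lambda B}2+\frac{B^2}{2\mu T\eta},\qquad\frac{Lk\eta}2\le\frac{\sqrt\lambda B}2+\frac{L\eta}2 .$$
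Since $\|\nabla\Phi(\widehat X)\|_*\le\hat c+\delta$, the claimed inequality holds with
$$W'=\frac{B^2}{2\mu T\eta}+2\delta+r\tau+2\lambda L\eta .$$
Its expectation is bounded using Lemma D.1 and $\mathbb EB^2/(T\eta)\lesssim T^{-1/2}$. ∎

**Completion of the proof.** Let $\Pi$ be the progress of the first run. The index of $\bar Z$ is independent of that run. Hence (5) and Lemma D.2 give, for every $\vartheta>0$,
$$\mathbb E\big[\|\nabla\Phi(\widehat X)\|_*\,\mathbf 1\{\Pi\le\vartheta\}\big]\le\frac{\vartheta/a+24\sqrt{r+\lambda}\;\Xi}{T^{1/3}}+\frac P{T^{5/12}} .\tag{8}$$
Taking $\vartheta=\Delta$ proves the bound. At $(a_*,b_*)$, each of the quantities
$$\Delta/a,\qquad\sqrt{r+\lambda}\;b\sigma,\qquad\sqrt{r+\lambda}\,\sqrt\lambda La/b$$
equals $\Lambda^{1/3}$. This gives the constant $49$. ∎

## E Proof of Theorem 4.6

The algorithm makes at most $8mT\le N$ calls. Fix the problem constants and let $N\to\infty$. On the grid, $a^{\pm1},b^{\pm1}\le m^2$. So the quantities $P$ and $T_0$ above are bounded by polynomials in $m=\lceil\ln N\rceil$.

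**All epochs are accurate.** Call an epoch *regular* if its starting point satisfies $\Phi(X)\le\Phi(X_{\rm in})$. Every starting point has $\|X-X_{\rm in}\|_{\rm op}\le mT^{1/3}$, so $\|Y_{\rm in}-Y^*(X)\|_F^2\le T$ for large $N$. Conditionally on the past, a regular epoch thus has an admissible input, and Appendices C and D apply to it.

Call an epoch *accurate* if
$$|\widehat\Pi-\Pi|\le m^{-2}/2\quad\text{and}\quad\delta\le T^{-3/8}.$$
By (6), Lemma D.1 and Markov's inequality, a regular epoch is inaccurate with conditional probability $o(1/m)$. An accurate win at threshold $\theta$ lowers $\Phi(X)$ by at least $\theta/2$, and a loss leaves $X$ unchanged. So an epoch is regular whenever all earlier epochs are accurate. By a union bound, all epochs are regular and accurate with probability $1-o(1)$. Call this event $\mathcal A$.

**A well-tuned trial is completed.** For large $N$, the grid contains values
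$$\theta_*\in\Big[\frac{8\Delta}m,\frac{16\Delta}m\Big],\qquad a\in\Big[\frac{a_*}{m^{2/3}},\frac{2a_*}{m^{2/3}}\Big],\qquad b\in\Big[\frac{b_*}{m^{1/3}},\frac{2b_*}{m^{1/3}}\Big].$$
Fix such a triple. On $\mathcal A$, the trials with $\theta\ge\theta_*$ have at most $2\Delta/\theta_*\le m/4$ wins in total. A trial with $w$ wins uses at most $\lceil\log_2m\rceil+2w$ epochs. These trials therefore use at most $m/2+\mathcal O(\log^4m)<m$ epochs. In particular, the trial $(\theta_*,a,b)$ runs until its credit is zero.

**That trial finds a good point.** For a regular epoch of this trial, the right side of (8) with $\vartheta=2\theta_*$ is at most
$$(32+96)\Big(\frac\Lambda{mT}\Big)^{1/3}+o(N^{-1/3})\le300\,(\Lambda/N)^{1/3}.$$
Call an epoch of this trial *unlucky* if it is regular, $\Pi\le2\theta_*$, and $\|\nabla\Phi(\widehat X)\|_*>900(\Lambda/N)^{1/3}$. By Markov's inequality, this has conditional probability at most $1/3$.

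Let $S_n$ be the number of unlucky epochs minus the number of other epochs, among the first $n$ epochs of the trial. Keep $S_n$ constant once the trial stops. Then $2^{S_n}$ is a nonnegative supermartingale starting at $1$. Hence $S_n$ ever reaches $\lceil\log_2m\rceil$ with probability at most $1/m$.

On $\mathcal A$, every loss in this trial has $\Pi\le2\theta_*$, and at the end the losses exceed the wins by $\lceil\log_2m\rceil$. So, outside an event of probability $o(1)$, some loss is not unlucky. Its output has gradient norm at most $900(\Lambda/N)^{1/3}$.

On $\mathcal A$, every certificate is within $T^{-3/8}$ of the true gradient norm. Selecting the smallest certificate therefore adds at most $2T^{-3/8}=o(N^{-1/3})$. ∎

## F Proof of Theorem 4.7

We construct two instances. Instance I gives the term $r\sqrt\lambda$, and Instance II gives $\lambda^{3/2}$. Notation introduced here is local to this appendix.

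### F.1 Construction

**Parameters.** Let $C_1$ be a large absolute constant, fixed in Lemma F.1. The letter $C$ denotes absolute constants that do not depend on $C_1$. For a budget $N\le c_0\Lambda\epsilon^{-3}$, put
$$\epsilon_0=128\epsilon,\qquad s=\sqrt{\frac\lambda{4C_1}},\qquad\rho=\frac\sigma{Ls},\qquad K=\frac{L\rho}{C_1\epsilon_0},$$
$$J=\Big\lfloor\frac\Delta{5\epsilon_0\rho}\Big\rfloor,\qquad D=\big\lceil1152\ln(8J(N+1))\big\rceil .$$
Set $(k,q)=(r,s)$ in Instance I and $(k,q)=(1,1)$ in Instance II. Let
$$p=\Big(\frac{C_1q\epsilon_0}{s\sigma}\Big)^2,\qquad d=\lceil D/k\rceil .$$
Given $C_1$, we take $c_0$ small and $C_0$ large. The hypotheses then give $s\ge1$, $J\ge1$, $p\le1$ and $n_x,n_y\ge2JD$. They also make $K/s=4\sigma/(\lambda\epsilon_0)$ exceed any prescribed absolute constant.

**Hidden coordinates.** In $X$, choose $\max\{k,J\}$ disjoint bands of $d$ columns. They fit: if $k\ge D$ then $d=1$, and otherwise $dk\le2D$ and $dJ\le DJ$.

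For $j\le J$ and $i\le k$, *level* $j$ owns the entries of row $i$ in band $(i+j)\bmod\max\{k,J\}$. Different levels own disjoint entries, and no two entries of one level share a column. Level $j$ also owns $D$ entries in the first row of $Y$, disjoint from those of other levels.

Give the owned entries independent uniform signs. The one exception is that, in Instance II, corresponding entries of $X$ and $Y$ share their sign. Define:

- $x_j\in\mathbb R^{kd}$, the signed level-$j$ entries of $X$ multiplied by $\sqrt d/\rho$;
- $y_j\in\mathbb R^D$, the signed level-$j$ entries of $Y$ multiplied by $\sqrt D/(s\rho)$.

Write $\operatorname{av}$ for the mean of a vector's entries, and $\operatorname{av}_i$ for the mean over those in row $i$. Scalar functions act entrywise. Put
$$|x|^2=\sum_j\operatorname{av}(x_j^2),\qquad|x|_i^2=\sum_j\operatorname{av}_i(x_j^2),\qquad|y|^2=\sum_j\operatorname{av}(y_j^2).$$
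Each row of a matrix has Euclidean norm at most the operator norm, so
$$|x|,\ |x|_i\le\|X\|_{\rm op}/\rho,\qquad|y|\le\|Y\|_{\rm op}/(s\rho).\tag{9}$$

**The chain.** Fix two $C^2$ functions:

- $\chi$ is odd, with $\chi(t)=t$ on $[-1,1]$, $0\le\chi'\le1$, $|\chi''|\le\frac12$ and $|\chi|\le3$;
- $\alpha$ is nondecreasing, with $\alpha=0$ on $(-\infty,\frac12]$ and $\alpha=1$ on $[\frac34,\infty)$.

Let $S(t)=q\chi(t/q)$ and $B(t)=\sqrt{1+S(t)^2}$. Then $S$ is odd, $B$ is even, and $B+S\ge0$. Define
$$\bar x_j=\operatorname{av}\chi(x_j),\qquad\bar y_j=\operatorname{av}\chi(y_j),\qquad w_j=\alpha(\bar x_j).$$
For $u\in\mathbb R^J$, with the convention $u_0=\bar y_0=1$, put
$$h(x,u)=\sum_{j=1}^J\operatorname{av}\Big[\tfrac14x_j^2+\big(1-\alpha(u_{j-1})\big)B(x_j)-\alpha(u_{j-1})S(x_j)\Big],$$
$$\Gamma_j(u)=\alpha(u_{j-1})\Big[1-\alpha\Big(\sum_{l\ge j}\alpha(2u_l)\Big)\Big].$$

*Instance I* consists of
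$$g=h(x,\bar y)+K\sum_j\big(w_j\bar y_j-\tfrac12w_j^2\big)-\tfrac K2|y|^2,\qquad\mathcal N_i=\sum_j\Gamma_j(\bar y)\operatorname{av}_iS(x_j)\quad(1\le i\le r).$$

*Instance II* consists of
$$g=h(y,\bar y)-\tfrac K2|y-x|^2,\qquad\mathcal N_1=\sum_j\Gamma_j(\bar y)\,\bar y_j .$$

The sample $\xi$ equals each $i\in\{1,\dots,k\}$ with probability $p/k$, and equals $0$ otherwise. Let $\mathcal N_0=0$, and let $Y^\perp$ collect the entries of $Y$ owned by no level. Define
$$F(X,Y;\xi)=\epsilon_0\rho\Big[g+\frac1k\sum_{i=1}^k\mathcal N_i-\frac1p\mathcal N_\xi\Big]-\frac\mu2\|Y^\perp\|_F^2 .$$
Its mean is $f=\epsilon_0\rho\,g-\frac\mu2\|Y^\perp\|_F^2$.

### F.2 Properties of the instances

**Lemma F.1 (Validity).** For a suitable $C_1$ and every choice of signs, both instances satisfy Assumptions 4.1–4.3. Moreover, $\Phi(0)-\Phi_*\le\Delta$ and $\Phi(0)-f(0,0)\le\Delta$.

*Proof.* **The mean function.** If a scalar function has bounded first and second derivatives, then its average over one level has bounded first and second differentials in the norm $|\cdot|$. This applies to $\chi$, $S$ and $B$, with absolute bounds. Also $|S|,B\le4q$.

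Each summand of $g$ involves at most two consecutive levels. Hence, in the norms $|x|,|y|$, the Hessian of the $h$ term is at most $Cq$, and that of $g$ is at most $CK$. By (9), the Hessian of $\epsilon_0\rho g$, as a bilinear form in operator norms, is at most $CK\epsilon_0/\rho=CL/C_1$. The Hessian of the $Y^\perp$ term is at most $\mu r_y\le L/2$.

The terms of $g$ multiplied by $K$ are together $K/2$-strongly concave in $y$, since $0\le w_j\le1$ and $|\chi''|\le\frac12$. As $K/s$ is large, $g$ is $K/4$-strongly concave in $y$. In the owned entries of $Y$, this gives $f$ the modulus $\epsilon_0K/(4s^2\rho)=\mu$. So Assumption 4.2 holds.

**The noise.** On the closed support of $\Gamma_l$ we have $u_{l-1}\ge\frac12$. Near such a point $\alpha(2u_{l-1})=1$, so $\Gamma_j$ vanishes for all $j<l$. Thus, locally, each $\mathcal N_i$ has at most one nonzero summand.

Since $\alpha\ge0$ and $\alpha''$ is bounded, $(\alpha')^2\le C\alpha$. Hence the gradient of $\sum_{l\ge j}\alpha(2u_l)$ is bounded wherever this sum is at most $1$. Its Hessian is diagonal and bounded. It follows that $\Gamma_j(\bar y)$ has first and second differentials bounded by $C$, independently of $J$.

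In Instance I, $|S|\le3s$, $|S'|\le1$ and $|S''|\le1/s$. So, in the seminorm $|x|_i+s|y|$, the first differential of $\mathcal N_i$ is at most $C$ and the second is at most $C/s$. In Instance II, both differentials of $\mathcal N_1$ are at most $C$ in the norm $|y|$.

By (9), in both instances the function $\epsilon_0\rho\,\mathcal N_i$ has partial gradients of nuclear norm at most $Cq\epsilon_0/s$. Its Hessian is at most $Cq\epsilon_0/(s^2\rho)$ in operator norms.

Since $\mathbb P(\xi\ne0)=p$, the standard deviation of $\nabla F$ is at most
$$\frac{Cq\epsilon_0}{s\sqrt p}=\frac{C\sigma}{C_1}.$$
Likewise, the two noise terms of $F$ have mean-square smoothness constant at most
$$\frac{Cq\epsilon_0}{s^2\rho\sqrt p}=\frac{CL}{C_1}.$$
For large $C_1$, Assumptions 4.1 and 4.3 follow.

**The gaps.** Since $B+S\ge0$ and $t^2/4-S(t)\ge-1$, we have $h\ge-J$. Choose $y_j=w_j\mathbf 1$ in Instance I and $y=x$ in Instance II. The $K$ terms then vanish, so $\max_yg(x,y)\ge-J$ for all $x$, and $g(0,0)\ge-J$.

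In Instance I, $g(0,y)\le J$. In Instance II, $g(0,y)\le4J+(\frac14-\frac K2)|y|^2\le4J$. Both gaps are therefore at most $5J\epsilon_0\rho\le\Delta$. ∎

**Lemma F.2 (Large Gradients).** If $\bar x_J<\frac14$, then $\|\nabla\Phi(X)\|_*\ge\epsilon_0/32$.

*Proof.* We use two elementary facts.

1. For $t\le1$, we have $t/2-S'(t)\le-\frac12$. Indeed, $S'=1$ on $[-1,1]$ and $S'\ge0$ everywhere.
2. If $\operatorname{av}\chi(z)<\frac34$, then more than $\frac1{16}$ of the entries of $z$ are at most $1$. Indeed, their fraction $\phi$ satisfies $(1-\phi)-3\phi<\frac34$.

**Instance I.** Put $A_j=\operatorname{av}(B+S)(x_{j+1})\ge0$ for $j<J$, and $A_J=0$. The dependence of $g$ on $y$ separates over levels. For $u\in[0,1]$, the vector $y_j=u\mathbf 1$ is critical exactly when
$$K(w_j-u)=\alpha'(u)A_j .$$
By the intermediate value theorem, this has a solution $u_j\in[0,w_j]$. By strong concavity, that solution gives the unique maximizer. If $w_j=1$, then $u_j=1$.

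Let $j$ be the first index with $\bar x_j<\frac34$. Then $u_{j-1}=1$. Let $I$ be the set of entries $l$ with $x_{j,l}\le1$. At the maximizer, for $l\in I$,
$$kd\,\frac{\partial g}{\partial x_{j,l}}=\frac{x_{j,l}}2-S'(x_{j,l})+K(u_j-w_j)\,\alpha'(\bar x_j)\,\chi'(x_{j,l})\le-\frac12 .$$
Let $V$ be the matrix whose entries in $I$ are the hidden signs divided by $\sqrt d$, and whose other entries are zero. Its rows have disjoint supports and norm at most $1$, so $\|V\|_{\rm op}\le1$. By Lemma B.1(b),
$$\langle\nabla\Phi(X),V\rangle\le-\frac{\epsilon_0|I|}{2kd}\le-\frac{\epsilon_0}{32}.$$

**Instance II.** Put $\tilde h(y)=h(y,\bar y)$, and let $y$ be the maximizer. Take gradients with respect to the Hilbert norm $|\cdot|$. Then $\nabla\tilde h(y)=K(y-x)$. Only one row of $X$ is used, so $\|\nabla\Phi(X)\|_*=\epsilon_0|\nabla\tilde h(y)|$.

Suppose $|\nabla\tilde h(y)|<\frac1{32}$. Then $|y-x|<\frac1{32}$, so $\bar y_J<\frac34$. Let $j$ be the first index with $\bar y_j<\frac34$, and define $A_j\ge0$ as above with $y$ in place of $x$. Whenever $y_{j,l}\le1$,
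$$D\,\frac{\partial\tilde h}{\partial y_{j,l}}=\frac{y_{j,l}}2-S'(y_{j,l})-\alpha'(\bar y_j)\,\chi'(y_{j,l})A_j\le-\frac12 .$$
The indicator vector of these entries has norm at most $1$, and the derivative of $\tilde h$ along it is at most $-\frac1{32}$. This is a contradiction. ∎

**Lemma F.3 (Slow Discovery).** If $N\le kJ/(96p)$, then the output of any algorithm making at most $N$ calls satisfies $\bar x_J<\frac14$ with probability at least $\frac12$. The probability includes the random signs.

*Proof.* **Revealing signs.** Maintain a current level $\ell$, initially $1$. A sample $\xi=i\ge1$ *reveals* the signs of level $\ell$ in row $i$ of $X$. Once more than $k/24$ rows of that level have been revealed, reveal all its signs in $X$ and $Y$, and increase $\ell$ by one. The process stops at $\ell=J+1$. Which positions are revealed depends only on the samples.

**Answers at blind points.** Let $\ell$ be the level at the start of a round. Call a point *blind* if $\bar x_j<\frac14$ and $\bar y_j<\frac14$ for all $j\ge\ell$. If $\ell\le J$, then on the open set of blind points:

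- $w_j=0$ for $j\ge\ell$;
- $\alpha(\bar y_{j-1})=\Gamma_j(\bar y)=0$ for $j>\ell$;
- $\Gamma_\ell(\bar y)=\alpha(\bar y_{\ell-1})$;
- for $j<\ell$, the value $\Gamma_j(\bar y)$ involves only levels below $\ell$.

The even terms do not depend on any sign. Neither does $|y-x|^2$ in Instance II. In Instance I, the only remaining part of $F/(\epsilon_0\rho)$ that involves signs of levels $j\ge\ell$ is
$$\alpha(\bar y_{\ell-1})\Big[-\operatorname{av}S(x_\ell)+\frac1k\sum_i\operatorname{av}_iS(x_\ell)-\frac{\mathbf 1\{\xi\ne0\}}p\operatorname{av}_\xi S(x_\ell)\Big].$$
The first two terms cancel. The third uses only signs revealed in this round. Instance II gives the same expression with $y_\ell$ in place of $x_\ell$.

So, on blind points, $F(\cdot\,;\xi)$ agrees with a globally defined $C^2$ function that uses only signs revealed by the end of the round. This is trivially true when $\ell=J+1$.

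**All queries are blind.** Consider a simulated run, cut off at $N$ calls, in which each round is answered with that function. Treat the output $(\widehat X,0)$ as one last query. In this run, the queries of a round are determined by the algorithm's randomness, the earlier samples and the signs already revealed. Given these, the unrevealed signs are independent and uniform.

For $j\ge\ell$, revealed entries contribute at most $3/24=\frac18$ to $\bar x_j$, and nothing to $\bar y_j$. Each of these averages has at least $D$ terms, and $\chi$ is odd and bounded by $3$. By Hoeffding's inequality, the unrevealed entries contribute $\frac18$ or more with probability at most $\exp(-D/1152)$. Therefore some query fails to be blind with probability at most
$$2J(N+1)\exp(-D/1152)\le\tfrac14 .$$
When all queries are blind, the simulated and true runs coincide, by induction on the rounds.

**The chain is not finished.** Completing all $J$ levels requires more than $kJ/24$ nonzero samples. The expected number of nonzero samples is at most $pN\le kJ/96$. By Markov's inequality, completion has probability at most $\frac14$. Outside the two exceptional events, the output is blind with $\ell\le J$, so $\bar x_J<\frac14$. ∎

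**Completion of the proof.** We have $J\asymp\sqrt\lambda L\Delta/(\sigma\epsilon)$ and
$$\frac{kJ}p=\frac{ks^2}{q^2}\cdot\frac{\sigma^2J}{C_1^2\epsilon_0^2}.$$
The factor $ks^2/q^2$ equals $r$ in Instance I and $\lambda/(4C_1)$ in Instance II. Use Instance I if $r\ge\lambda$, and Instance II otherwise. For small $c_0$,
$$\frac{kJ}{96p}\ge c_0(r+\lambda)\sqrt\lambda\,L\Delta\sigma\,\epsilon^{-3}\ge N .$$
By Lemmas F.2 and F.3, $\|\nabla\Phi(\widehat X)\|_*\ge\epsilon_0/32=4\epsilon$ with probability at least $\frac12$, averaged over the signs. The same bound therefore holds for some fixed choice of signs, and Lemma F.1 shows that this choice gives a valid instance. ∎
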